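# BETWEEN THE $R_\#$- AND $R_\dagger$-PROPERTIES OF THE MULTIPLICATIVE TRANSFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** For $A\in\mathbb R^{n\times n}$, the transformation $M_A(X)=AXA^T$ is an $R_\#$-operator if its homogeneous semidefinite linear complementarity problem has no nonzero solution supported on $R(A)$. It is an $R_\dagger$-operator if the same holds for $R(A^T)$. We ask what the two properties imply together. We show that they exclude nonzero solutions supported on any subspace of the Grassmann geodesic from $R(A)$ to $R(A^T)$, with a sharp quantitative bound. For a prescribed range and row space, we determine all subspaces on which solutions are excluded in this way. They are described by operator monotone functions, so that every operator mean yields one. Over the complex field, the only operator means that work for all matrices are the weighted geometric means, and the only interior point of the geodesic that works for all matrices is the midpoint.

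**Keywords:** $R_0$-operator; semidefinite linear complementarity problems; principal angles; operator monotone function; Crawford number.

**MSC:** 90C33; 15A09; 15A60; 47A64

## 1. INTRODUCTION

Let $S^n$ be the space of real symmetric matrices of order $n$, and write $X\ge0$ when $X\in S^n$ is positive semidefinite. Given a linear map $T$ on $S^n$ and $Q\in S^n$, the problem $SDLCP(T,Q)$ asks for $X\geq 0$ with $Y=T(X)+Q\ge0$ and $\operatorname{tr}(XY)=0$. Sivakumar [13] calls $T$ an *$R_0$-operator relative to* a subspace $M\subseteq S^n$ if $SDLCP(T,0)$ has no nonzero solution in $M$. The choices $M=R(T)$ and $M=R(T^T)$ give the *$R_\#$-operators* and the *$R_\dagger$-operators*. For $M_A(X)=AXA^T$, these two properties mean that $A$ is definite on $R(A)$ and on $R(A^T)$, respectively (Theorems 4.16 and 4.20, [13]). Further work on complementarity properties of singular maps can be found in [9], [14] and [15].

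In [13] the two properties are developed in parallel. In this article we assume both, and ask relative to which other subspaces $M_A$ must then be an $R_0$-operator. To our knowledge, this question has not been considered. Theorem 3.8 shows that the whole geodesic $\mathcal W_t$, $0\le t\le1$, from $R(A)$ to $R(A^T)$ qualifies. More precisely, if $m_t$ is the minimum of $|x^TAx|$ over the unit vectors of $\mathcal W_t$, then
$$m_t\ \ge\ (1-t)\,m_0+t\,m_1 .$$
This follows from a matrix inequality, which is shown to be sharp in Theorem 3.9. A consequence for the inhomogeneous problem is given in Corollary 3.10. For matrices with a prescribed range and row space, the question is answered completely in Theorem 4.13 (for spans of faces of the semidefinite cone) and Theorem 4.16 (for arbitrary subspaces of $S^n$). The complex case, where the answer is different, is treated in Theorems 5.18 and 5.19.

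The closest earlier results come from operator theory. Operator means of accretive matrices are accretive ([6]; Proposition 5.1, [2]), and the exact quadratic interpolation norms of a Hilbert couple are given by operator monotone functions ([5]; see also [1]). We indicate below where these ideas enter.

## 2. PRELIMINARIES

The range space and the null space of $A$ are denoted by $R(A)$ and $N(A)$. We write $\operatorname{Re}B=\frac12(B+B^*)$, and call $B$ positive definite if $\operatorname{Re}B>0$. The entrywise product is denoted by $\circ$, and matrices carry the Frobenius norm. Scalars are real except in Lemma 4.12 and Section 5. For a nonzero subspace $\mathcal W\subseteq\mathbb R^n$, put
$$S(\mathcal W)=\{X\in S^n:R(X)\subseteq\mathcal W\},\qquad m(A,\mathcal W)=\min\{|x^TAx|:x\in\mathcal W,\ \|x\|=1\}.$$
Thus $m(A,\mathcal W)$ is the Crawford number of the compression of $A$ to $\mathcal W$. Note that $R(M_A)=S(R(A))$ and $R(M_A^T)=S(R(A^T))$.

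Let $\Omega=\mathbb C\setminus(-\infty,0]$. Let $\mathcal P$ be the class of holomorphic functions on $\Omega$ that are positive on $(0,\infty)$ and have nonnegative imaginary part on the upper half-plane. By Löwner's theorem, these are the positive operator monotone functions. Those with $g(1)=1$ represent the operator means of Kubo and Ando [10]. We write $g[z,w]=(g(z)-g(w))/(z-w)$ and $g[z,z]=g'(z)$. Two known results will be needed.

**Theorem 2.1.** (Chapter V, [3]; Chapters 6 and 7, [12])

*(a) $g\in\mathcal P$ if and only if there is a nonzero finite positive measure $\mu$ on $[0,1]$ with*
$$\frac1{g(z)}=\int_{[0,1]}\frac{d\mu(\lambda)}{1-\lambda+\lambda z},\qquad z\in\Omega .$$
*(b) If $g\in\mathcal P$ and $z_0,\dots,z_r>0$, then $(g[z_i,z_j])_{i,j}\ge0$.*

**Theorem 2.2.** ([4]) *If $B\in\mathbb R^{r\times r}$ is positive or negative definite, then $SDLCP(M_B,Q)$ has exactly one solution for each $Q\in S^r$.*

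The next lemma is Theorem 4.16 of [13], stated for an arbitrary subspace.

**Lemma 2.3.** *A matrix $X\ge0$ solves $SDLCP(M_A,0)$ if and only if $XAX=0$. If $0\le X\in S(\mathcal W)$, then*
$$\operatorname{tr}(XM_A(X))\ge m(A,\mathcal W)^2\|X\|^2 .$$
*Further, $M_A$ is an $R_0$-operator relative to $S(\mathcal W)$ if and only if $m(A,\mathcal W)>0$, that is, if and only if $A$ is positive or negative definite on $\mathcal W$.*

*Proof.* Write $X=\sum\lambda_ix_ix_i^T$, with $\lambda_i>0$ and the $x_i$ orthonormal. Then $M_A(X)\ge0$ and $\operatorname{tr}(XM_A(X))=\sum_{i,j}\lambda_i\lambda_j(x_i^TAx_j)^2$. This gives the first two assertions. For the last, note that $xx^T$ is a solution whenever $x^TAx=0$. □

Next, we fix coordinates. Let $A\neq0$ have rank $r$, and put $\mathcal U=R(A)$ and $\mathcal V=R(A^T)$. If $M_A$ is an $R_\#$-operator, then $\mathcal U\cap\mathcal V^\perp=R(A)\cap N(A)=\{0\}$ by Lemma 2.3. From now on, $\mathcal U$ and $\mathcal V$ are $r$-dimensional subspaces with $\mathcal U\cap\mathcal V^\perp=\{0\}$. By the singular value decomposition, they have orthonormal bases $U=(u_1,\dots,u_r)$ and $V=(v_1,\dots,v_r)$ such that
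$$U^TV=C=\cos\Theta=\operatorname{diag}(c_i),\qquad \Theta=\operatorname{diag}(\theta_i),\quad 0\le\theta_i<\pi/2 .$$
The $\theta_i$ are the principal angles. The spaces $\operatorname{span}\{u_i,v_i\}$ are mutually orthogonal, and $u_i=v_i$ when $\theta_i=0$.

The matrices with range $\mathcal U$ and row space $\mathcal V$ are exactly those of the form $A=UCFV^T$ with $F$ invertible. Setting $a(x)=CU^Tx$ and $b(x)=V^Tx$, we have
$$U^TAU=CFC,\qquad V^TAV=C^2F,\qquad x^TAx=a(x)^TF\,b(x).\tag{1}$$
Let $\mathcal A(\mathcal U,\mathcal V)$ consist of those among them for which $M_A$ is both an $R_\#$-operator and an $R_\dagger$-operator. For a square matrix $G$, define the open convex cone
$$\mathcal F(G)=\{F:\ \operatorname{Re}F>0,\ \operatorname{Re}(G^*F)>0\}.$$

**Lemma 2.4.** *$UCFV^T\in\mathcal A(\mathcal U,\mathcal V)$ if and only if $F$ or $-F$ belongs to $\mathcal F(C^2)$. Also, $I\in\mathcal F(C^2)$.*

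*Proof.* By Lemma 2.3 and (1), the two properties say that $CFC$ and $C^2F$ are definite. These matrices have the same trace, so their signs agree. The last assertion is clear. □

Neither property implies the other. If $r=2$, $c_1\ne c_2$ and $F=\begin{pmatrix}1&k\\-k&1\end{pmatrix}$ with $k$ large, then $F$ is positive definite and $C^2F$ is indefinite. Transposing $A$ gives the reverse situation.

Let us explain why we consider only $M_A$ among the three operators of [13]. Let $T$ be the Lyapunov map $X\mapsto AX+XA^T$ or the Stein map $X\mapsto X-AXA^T$, let $X$ solve $SDLCP(T,0)$, and put $Y=T(X)$. Since $XY=0$, a standard computation (cf. [7], [8]) gives $\operatorname{tr}Y^2=\operatorname{tr}(YT(X))\le0$. So every solution lies in $N(T)$, and $T$ is always an $R_\dagger$-operator. In particular, the assertions about these two maps in Theorem 4.19 of [13] do not hold as stated. We do not use them.

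## 3. THE GEODESIC FROM THE RANGE TO THE ROW SPACE

In this section, we join the two properties by a one-parameter family of relative $R_0$-properties. Put $s_t(\theta)=\sin t\theta/\sin\theta$, with $s_t(0)=t$. Since the sine is concave on $[0,\pi]$,
$$s_t(\theta)\ge t\qquad(0\le t\le1,\ |\theta|<\pi).\tag{2}$$

**Definition 3.5.** *For real $t$, let $D_t=\operatorname{diag}(s_t(\theta_i))$, $W_t=UD_{1-t}+VD_t$ and $\mathcal W_t=R(W_t)$.*

The $i$th column of $W_t$ is $u_i$, rotated towards $v_i$ through the angle $t\theta_i$. Hence
$$W_t^TW_t=I,\qquad U^TW_t=\cos t\Theta,\qquad V^TW_t=\cos(1-t)\Theta .\tag{3}$$
The curve $\mathcal W_t$, $0\le t\le1$, is the unique shortest geodesic from $\mathcal U$ to $\mathcal V$ in the Grassmann manifold [16]. Definiteness does not, in general, pass from two subspaces to the geodesic between them.

**Example 3.6.** Let $A=\begin{pmatrix}1&1\\0&0\end{pmatrix}$, as in Example 4.12 of [13]. The form $x^TAx=x_1(x_1+x_2)$ is positive at $(1,2)^T$ and at $(-3,2)^T$. These vectors make an acute angle. The geodesic between their spans passes through the span of $(0,1)^T$, on which the form vanishes.

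The pair $R(A)$, $R(A^T)$ behaves better because of the following fact.

**Lemma 3.7.** *For $0\le t\le1$, the formula*
$$g_t(\cos^2\theta)=\frac{\cos\theta\,\cos t\theta}{\cos(1-t)\theta}$$
*defines a function $g_t\in\mathcal P$. It satisfies $g_t(1)=1$ and $g_t(z)g_{1-t}(z)=z$.*

*Proof.* The map $\theta\mapsto\cos^2\theta$ takes the strip $|\operatorname{Re}\theta|<\pi/2$ onto $\Omega$ and identifies only $\theta$ with $-\theta$. The right hand side is even and holomorphic on this strip, so $g_t$ is holomorphic on $\Omega$. Positive $z$ correspond to real or purely imaginary $\theta$, and there $g_t(z)>0$.

Points of the upper half-plane correspond to $\theta=\alpha-i\beta$ with $0<\alpha<\pi/2$ and $\beta>0$. For $0\le s\le1$, the argument of $\cos s\theta$ is
$$\chi(s)=\arctan(\tan s\alpha\,\tanh s\beta)\in[0,\pi/2),$$
which increases with $s$. So $g_t(z)$ has argument $\chi(1)-\chi(1-t)+\chi(t)\in[0,\pi)$. The two identities are immediate. □

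We now present the main result. Since $M_{-A}=M_A$, the choice of sign in it is no restriction.

**Theorem 3.8.** *Let $0\neq A\in\mathbb R^{n\times n}$, and let $M_A$ be both an $R_\#$-operator and an $R_\dagger$-operator. Choose the sign of $A$ so that it is positive definite on $R(A)$. Put $H_t=\operatorname{Re}(W_t^TAW_t)$ and $m_t=m(A,\mathcal W_t)$. Then, for $0<t<1$, we have the following:*

*(a) $H_t\ge\dfrac1{1-t}D_{1-t}H_0D_{1-t}+\dfrac1tD_tH_1D_t$.*

*(b) There are orthogonal matrices $O_0,O_1$ with $H_t\ge(1-t)\,O_0H_0O_0^T+t\,O_1H_1O_1^T$.*

*(c) $M_A$ is an $R_0$-operator relative to $S(\mathcal W_t)$. Moreover,*
$$m_t\ge(1-t)m_0+tm_1,\qquad(\det H_t)^{1/r}\ge(1-t)(\det H_0)^{1/r}+t(\det H_1)^{1/r}.$$

*Proof.* (a): By Lemma 2.4, $H_0>0$ and $H_1>0$. Write $A=UBV^T$, and put
$$z_i=c_i^2,\qquad p_i=\cos t\theta_i,\qquad q_i=\cos(1-t)\theta_i .$$
By (3), the $(i,j)$ entries of $W_t^TAW_t$, $U^TAU$ and $V^TAV$ are $p_iq_jB_{ij}$, $c_jB_{ij}$ and $c_iB_{ij}$, respectively. Define symmetric matrices $K$ and $L$ by
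$$K_{ij}=p_ip_j\,g_{1-t}[z_i,z_j],\qquad L_{ij}=q_iq_j\,g_t[z_i,z_j].$$
The product rule for divided differences, applied to $g_t(z)g_{1-t}(z)=z$, gives
$$1=g_t(z_j)\,g_{1-t}[z_i,z_j]+g_{1-t}(z_i)\,g_t[z_i,z_j].$$
Here $g_t(z_j)=c_jp_j/q_j$ and $g_{1-t}(z_i)=c_iq_i/p_i$. Multiplying by $p_iq_j$, we get $p_iq_j=c_jK_{ij}+c_iL_{ij}$. Thus $W_t^TAW_t=K\circ(U^TAU)+L\circ(V^TAV)$, and so
$$H_t=K\circ H_0+L\circ H_1 .\tag{4}$$

Now adjoin the angle $\theta_0=0$, for which $z_0=q_0=1$. For $0<\theta<\pi/2$, we have
$$\cos((1-t)\theta)\;g_t[1,\cos^2\theta]=\frac{\cos(1-t)\theta-\cos\theta\cos t\theta}{\sin^2\theta}=s_t(\theta).$$
Letting $\theta\to0$ shows that $g_t'(1)=t$, so the two outer expressions agree at $\theta=0$ as well. Put $d=(s_t(\theta_i))_{i=1}^r$. By Lemma 3.7 and Theorem 2.1(b),
$$\begin{pmatrix}t&d^T\\ d&L\end{pmatrix}=\big(q_iq_j\,g_t[z_i,z_j]\big)_{i,j=0}^r\ge0 .$$
Hence $L\ge dd^T/t$. The Schur product theorem gives $L\circ H_1\ge D_tH_1D_t/t$. Replacing $t$ by $1-t$ gives $K\circ H_0\ge D_{1-t}H_0D_{1-t}/(1-t)$. Now (a) follows from (4).

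(b): By (2), $E=D_t/t\ge I$. The symmetric matrix $EH_1E$ has the same eigenvalues as $H_1^{1/2}E^2H_1^{1/2}$, and the latter is at least $H_1$. So $EH_1E\ge O_1H_1O_1^T$ for some orthogonal $O_1$. The second term in (a) equals $tEH_1E$. The first term is treated in the same way.

(c): By (b), $H_t>0$, so $m_t$ is its least eigenvalue. The assertions follow from (b), Lemma 2.3 and Minkowski's determinant inequality. □

By (1), $H_0$ and $H_1$ always have the same trace. We show next that this is the only restriction on their eigenvalues, and that the right hand side of (b) cannot be improved.

**Theorem 3.9.** *Let $Z_0,Z_1\in S^r$ be positive definite, with equal traces. There are an orthogonal matrix $O$ and a family of matrices $A^\varepsilon\in\mathbb R^{2r\times2r}$ of rank $r$, satisfying the hypotheses of Theorem 3.8, for which $H_0=O^TZ_0O$, $H_1=O^TZ_1O$ and*
$$H_t\to O^T\big((1-t)Z_0+tZ_1\big)O\qquad(\varepsilon\to0).$$
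*In particular, given $m_0,m_1>0$ and $t\in(0,1)$, the infimum of $m_t$ over the matrices of Theorem 3.8 with these end values is $(1-t)m_0+tm_1$.*

*Proof.* A symmetric matrix of trace zero is orthogonally similar to one with zero diagonal. So we may assume that $Z_0$ and $Z_1$ have the same diagonal. Choose $\mathcal U,\mathcal V\subseteq\mathbb R^{2r}$ with principal angles $\theta_j=j\varepsilon$, $1\le j\le r$. Put $B_{jj}=(Z_0)_{jj}/c_j$. For $i<j$, solve
$$c_jB_{ij}+c_iB_{ji}=2(Z_0)_{ij},\qquad c_iB_{ij}+c_jB_{ji}=2(Z_1)_{ij},$$
which is possible since $c_i^2\ne c_j^2$. Then $A^\varepsilon=UBV^T$ has $H_0=Z_0$ and $H_1=Z_1$. In particular, $B$ is invertible. As $\varepsilon\to0$, we have $K_{ij}\to g_{1-t}'(1)=1-t$ and $L_{ij}\to g_t'(1)=t$. The limit of $H_t$ follows from (4).

For the last assertion, take $Z_0=\operatorname{diag}(m_0,\kappa-m_0)$ and $Z_1=\operatorname{diag}(m_1,\kappa-m_1)$ with $\kappa$ large. □

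Next, we turn to the inhomogeneous problem. For $Q\in R(M_A)$, it has one solution in $R(M_A)$ and one in $R(M_A^T)$, and these are joined by a path of solutions.

**Corollary 3.10.** *Let $A$ be as in Theorem 3.8 and let $Q\in R(M_A)$. For each $t\in[0,1]$, $SDLCP(M_A,Q)$ has exactly one solution $X_t$ in $S(\mathcal W_t)$. It depends continuously on $t$, and*
$$\|X_t\|\le\frac{\|Q\|}{((1-t)m_0+tm_1)^2}.$$

*Proof.* Write $X=W_tZW_t^T$ and $Y=M_A(X)+Q$. Since $Y\in S(\mathcal U)$ and $U^TW_t$ is invertible, $Y\ge0$ if and only if $W_t^TYW_t\ge0$. With $A_t=W_t^TAW_t$, we have
$$W_t^TYW_t=M_{A_t}(Z)+W_t^TQW_t,\qquad\operatorname{tr}(XY)=\operatorname{tr}(ZW_t^TYW_t).$$
So $X$ is a solution if and only if $Z$ solves $SDLCP(M_{A_t},W_t^TQW_t)$. Existence and uniqueness follow from Theorems 3.8 and 2.2. By Lemma 2.3,
$$m_t^2\|X_t\|^2\le\operatorname{tr}(X_tM_A(X_t))=-\operatorname{tr}(X_tQ)\le\|X_t\|\|Q\|,$$
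which gives the bound. Finally, any cluster point of the bounded family $X_s$, as $s\to t$, is a solution in $S(\mathcal W_t)$, and so equals $X_t$. □

We end this section by showing that the analogue of Theorem 3.8 for the classical problem $LCP(A,0)$ is false.

**Example 3.11.** Let $u=(2,0,1,-1)^T$, $v=(2,0,-1,1)^T$ and $A=e_2v^T+ue_2^T$. The only nonnegative vectors in $R(A)$ or in $R(A^T)$ are multiples of $e_2$, and $Ae_2=u$ has a negative entry. So $A$ is both an $R_\#$-matrix and an $R_\dagger$-matrix in the sense of [13]. However, $\mathcal W_{1/2}=\operatorname{span}\{e_1,e_2\}$, and $e_1$ solves $LCP(A,0)$ because $Ae_1=2e_2$.

## 4. ALL THE INTERMEDIATE $R_0$-PROPERTIES

In this section, we find every relative $R_0$-property that is shared by all members of $\mathcal A(\mathcal U,\mathcal V)$. The main tool is a description of the dual of $\mathcal F(G)$, valid over $\mathbb R$ and over $\mathbb C$. We write $\langle F,N\rangle=\operatorname{Re}\operatorname{tr}(N^*F)$ and $G_\lambda=(1-\lambda)I+\lambda G$.

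The "if" part of (b) below is a form of the accretivity of operator means [2], [6]. For $G=G^*>0$, membership of $F$ in $\mathcal F(G)$ says that the semigroup $e^{-sF}$ is strictly contractive for two Hilbert norms. In that case, (b) is an infinitesimal, single-vector relative of Donoghue's theorem [5]. Our proof uses a cone separation of the kind familiar from Nevanlinna–Pick theory, and does not require $G$ to be self-adjoint.

**Lemma 4.12.** *Suppose that $\mathcal F(G)\ne\emptyset$. Then the eigenvalues of $G$ lie in $\Omega$, and we have the following:*

*(a) $\langle F,N\rangle>0$ for all $F\in\mathcal F(G)$ if and only if*
$$N^*=\sum_{k=1}^{\ell}G_{\lambda_k}^{-1}a_ka_k^*$$
*for some $\ell\ge1$, numbers $\lambda_k\in[0,1]$ and nonzero vectors $a_k$. In that case, the $a_k$ may be chosen in $R(N)$.*

*(b) $\operatorname{Re}(a^*Fb)>0$ for all $F\in\mathcal F(G)$ if and only if $b\ne0$ and $a=g(G)b$ for some $g\in\mathcal P$.*

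*Proof.* For $F\in\mathcal F(G)$ and $\lambda\in[0,1]$, we have $\operatorname{Re}(G_\lambda^*F)>0$. So every $G_\lambda$ is invertible, which is the assertion about eigenvalues.

(a): If $N$ has the stated form, put $y_k=G_{\lambda_k}^{-1}a_k$. Then $\langle F,N\rangle=\sum_k\operatorname{Re}(y_k^*G_{\lambda_k}^*Fy_k)>0$.

For the converse, let $\mathcal K=\{X+GY:X,Y\ge0\}$. We have
$$\langle F,X+GY\rangle=\operatorname{tr}(X\operatorname{Re}F)+\operatorname{tr}(Y\operatorname{Re}(G^*F)).$$
For a fixed $F\in\mathcal F(G)$, the right hand side dominates a positive multiple of $\operatorname{tr}X+\operatorname{tr}Y$. Hence the convex cone $\mathcal K$ is closed. The same formula shows that its dual cone is the closure of $\mathcal F(G)$. By the bipolar theorem, $N=X+GY$ with $X,Y\ge0$, not both zero.

Diagonalize $X$ and $Y$ simultaneously by congruence. This gives linearly independent vectors $y_1,\dots,y_\ell$ and numbers $\lambda_k\in[0,1]$ with
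$$X=\sum(1-\lambda_k)y_ky_k^*,\qquad Y=\sum\lambda_ky_ky_k^* .$$
Then $N=\sum a_ky_k^*$, where $a_k=G_{\lambda_k}y_k\ne0$. This is the stated form. Since the $y_k$ are linearly independent, each $a_k$ lies in $R(N)$.

(b): For the "only if" part, apply (a) to $N=ab^*$. Then $a,b\ne0$, and $a_k=\gamma_ka$ with $\gamma_k\neq0$. Hence $b=\sum|\gamma_k|^2G_{\lambda_k}^{-1}a$. By Theorem 2.1(a), this reads $b=g(G)^{-1}a$ with $g\in\mathcal P$.

Conversely, let $a=g(G)b$ with $b\neq 0$, let $\mu$ be the measure of $g$, and put $y_\lambda=G_\lambda^{-1}a\ne0$. Then $b=\int y_\lambda\,d\mu$, and so
$$\operatorname{Re}(a^*Fb)=\int\Big[(1-\lambda)\,y_\lambda^*(\operatorname{Re}F)y_\lambda+\lambda\,y_\lambda^*\operatorname{Re}(G^*F)y_\lambda\Big]d\mu(\lambda)>0.\tag{5}$$
□

First, we consider subspaces of the form $S(\mathcal W)$. These are the spans of the faces of the semidefinite cone.

**Theorem 4.13.** *For a nonzero subspace $\mathcal W\subseteq\mathbb R^n$, the following statements are equivalent:*

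*(a) $M_A$ is an $R_0$-operator relative to $S(\mathcal W)$ for every $A\in\mathcal A(\mathcal U,\mathcal V)$.*

*(b) $\mathcal W\cap\mathcal V^\perp=\{0\}$, and there are $g\in\mathcal P$ and $\sigma\in\{1,-1\}$ such that*
$$CU^Tx=\sigma\,g(C^2)V^Tx\qquad\text{for all }x\in\mathcal W.$$

*Proof.* (b) ⇒ (a): Let $0\ne x\in\mathcal W$. By Lemma 4.12(b), $\sigma\,a(x)^TFb(x)>0$ for all $F\in\mathcal F(C^2)$. Now use (1) and Lemmas 2.3 and 2.4.

(a) ⇒ (b): Let $0\ne x\in\mathcal W$. The function $F\mapsto a(x)^TFb(x)$ has no zero on the convex set $\mathcal F(C^2)$, so it has a constant sign $\sigma$. This sign does not depend on $x$, because $UCV^T$ is definite on $\mathcal W$. By Lemma 4.12(b), $b(x)\ne0$ and $a(x)=\sigma h_x(C^2)b(x)$ for some $h_x\in\mathcal P$.

It remains to make $h_x$ independent of $x$. Since $h_x(c_i^2)>0$, the coordinate functionals $a_i$ and $b_i$ have the same null space in $\mathcal W$. So $a_i=\kappa_ib_i$ on $\mathcal W$ for some constants $\kappa_i$. Choose $0\neq x\in\mathcal W$ with $b_i(x)\ne0$ for every $i$ such that $b_i$ is not identically zero on $\mathcal W$. For these indices, $\kappa_i=\sigma h_x(c_i^2)$. For the others, both functionals vanish on $\mathcal W$. Thus $g=h_x$ satisfies (b). □

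In terms of orthogonal projections, the equation in (b) is $P_{\mathcal V}P_{\mathcal U}x=\sigma g(P_{\mathcal V}P_{\mathcal U}|_{\mathcal V})P_{\mathcal V}x$. It is therefore independent of the chosen bases, and so is the following definition.

**Definition 4.14.** *For $g\in\mathcal P$ with $g(1)=1$, the $g$-mean of $\mathcal U$ and $\mathcal V$ is*
$$\mathcal W^g=\{x\in\mathcal U+\mathcal V:\ CU^Tx=g(C^2)V^Tx\}.$$

This space is spanned by one vector from each $\operatorname{span}\{u_i,v_i\}$, and it satisfies Theorem 4.13(b). The functions $1$ and $z$ give $\mathcal U$ and $\mathcal V$. By (3), $g_t$ gives $\mathcal W_t$. Since $g_{1/2}(z)=\sqrt z$, the geometric mean gives the midpoint of the geodesic. Theorem 4.13 also shows that the range of $t$ in Theorem 3.8 cannot be enlarged.

**Corollary 4.15.** *Suppose that the principal angles are not all equal. For every $t\notin[0,1]$ sufficiently close to $[0,1]$, there is $A\in\mathcal A(\mathcal U,\mathcal V)$ such that $M_A$ is not an $R_0$-operator relative to $S(\mathcal W_t)$.*

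*Proof.* Let $t<0$ be close to $0$. By (3), on $\mathcal W_t$ we have $a_i=\kappa_ib_i$, where $b_i$ is not identically zero and
$$\kappa_i=\big(1-\tan\theta_i\,\tan(|t|\theta_i)\big)^{-1}>0 .$$
This is a strictly decreasing function of $c_i^2$, whereas members of $\mathcal P$ are nondecreasing. So Theorem 4.13(b) fails. The case $t>1$ follows on transposing $A$. □

For an arbitrary subspace of $S^n$, the scalar measure of Theorem 2.1(a) is replaced by a matrix-valued one.

**Theorem 4.16.** *Let $M$ be a subspace of $S^n$, and put $G=C^2$. The following statements are equivalent:*

*(a) $M_A$ is an $R_0$-operator relative to $M$ for every $A\in\mathcal A(\mathcal U,\mathcal V)$.*

*(b) For every nonzero $X\ge0$ in $M$, there are $\ell\ge1$, numbers $\lambda_k\in[0,1]$ and nonzero vectors $a_k\in R(CU^TX)$ such that*
$$R\Big(\sum_{k=1}^\ell G_{\lambda_k}^{-1}a_ka_k^T\Big)\subseteq R(V^TX).$$

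*Proof.* Fix a nonzero $X\geq 0$ in $M$, and let $\mathcal L=\{F:(CU^TX)^TF\,V^TX=0\}$. By Lemmas 2.3 and 2.4, $X$ solves none of the problems $SDLCP(M_A,0)$, $A\in\mathcal A(\mathcal U,\mathcal V)$, if and only if the subspace $\mathcal L$ misses the open convex cone $\mathcal F(G)$. By separation, this holds if and only if some $N\in\mathcal L^\perp$ is positive on $\mathcal F(G)$. Since
$$\mathcal L^\perp=\{N:\ R(N)\subseteq R(CU^TX),\ R(N^T)\subseteq R(V^TX)\},$$
the result follows from Lemma 4.12(a). □

**Remark 4.17.** Lemma 4.12 also covers other pairs of hypotheses. Let $\mathcal X_0,\mathcal X_1$ be any two $r$-dimensional subspaces. Consider the matrices $A=UBV^T$ that are positive definite on both, and assume that there is one. Then $U^Tx=J_iV^Tx$ on $\mathcal X_i$, for a unique invertible matrix $J_i$. Put $F=J_0^TB$ and $G=J_0^{-1}J_1$. The two hypotheses then say that $F\in\mathcal F(G)$. Hence $x^TAx>0$ for all these $A$ if and only if $V^Tx\ne0$ and
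$$U^Tx=J_0\,g(J_0^{-1}J_1)V^Tx\qquad\text{for some }g\in\mathcal P .$$

## 5. THE HERMITIAN CASE

Finally, let $A\in\mathbb C^{n\times n}$, and let $M_A(X)=AXA^*$ act on Hermitian matrices. With adjoints in place of transposes, the definitions above and formula (1) carry over. The proof of Lemma 2.3 shows that $M_A$ is an $R_0$-operator relative to $S(\mathcal W)$ if and only if $m(A,\mathcal W)>0$.

By the Toeplitz–Hausdorff theorem, some unimodular multiple of $A$ then has real part at least $m(A,\mathcal W)I$ on $\mathcal W$. The multiples needed for $R(A)$ and for $R(A^*)$ may be different, so Lemma 2.4 no longer holds. Nevertheless, the weighted geometric means satisfy the same bound as the geodesic does in the real case.

**Theorem 5.18.** *Let $0\ne A\in\mathbb C^{n\times n}$, and let $M_A$ be both an $R_\#$-operator and an $R_\dagger$-operator. Put $m_0=m(A,R(A))$ and $m_1=m(A,R(A^*))$. If $g(z)=z^\tau$ with $0\le\tau\le1$, then*
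$$m(A,\mathcal W^g)\ge(1-\tau)m_0+\tau m_1 .$$
*In particular, $M_A$ is an $R_0$-operator relative to $S(\mathcal W^g)$.*

*Proof.* After multiplying $A$ by a unimodular scalar, (1) gives
$$\operatorname{Re}F\ge m_0C^{-2},\qquad\operatorname{Re}(G^*F)\ge m_1I,\qquad G=e^{i\delta}C^2,$$
for some $\delta\in(-\pi,\pi]$. By Lemma 4.12, $|\delta|<\pi$.

Let $x\in\mathcal W^g$, $b=b(x)$ and $a=e^{i\tau\delta}a(x)$, so that $a=G^\tau b$. Let $\mu$ be the measure of $z^\tau$, and put
$$\gamma_j=e^{i\delta}c_j^2,\qquad\alpha_j=\int\frac{(1-\lambda)\,d\mu}{|1-\lambda+\lambda\gamma_j|^2},\qquad\beta_j=\int\frac{\lambda\,d\mu}{|1-\lambda+\lambda\gamma_j|^2}.$$
Then $\alpha_j+\beta_j\bar\gamma_j=\gamma_j^{-\tau}$. Comparing real and imaginary parts (and using continuity at $\delta=0$), we get
$$\alpha_j=c_j^{-2\tau}s_{1-\tau}(\delta),\qquad\beta_j=c_j^{-2-2\tau}s_\tau(\delta).$$
By (5) and (2),
$$|x^*Ax|\ge\sum_j|a_j|^2\big(m_0\alpha_jc_j^{-2}+m_1\beta_j\big)\ge\big((1-\tau)m_0+\tau m_1\big)\sum_j c_j^{2\tau-2}|b_j|^2 .$$

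It remains to show that the last sum is at least $\|x\|^2$. Let $x_j$ be the component of $x$ in $\operatorname{span}\{u_j,v_j\}$. If $c_j=1$, then $\|x_j\|=|b_j|$. Otherwise, put $c=c_j$ and $\rho=c^{2\tau-1}\in[c,1/c]$. Then $v_j^*x_j=b_j$ and $u_j^*x_j=\rho b_j$. Hence
$$\|x_j\|^2=\frac{1+\rho^2-2c\rho}{1-c^2}\,|b_j|^2\le\frac\rho c\,|b_j|^2=c^{2\tau-2}|b_j|^2,$$
where the inequality is equivalent to $(\rho-c)(1-c\rho)\ge0$. □

No other mean has this property, even for matrices of rank three. This parallels the uniqueness of geometric interpolation between Hilbert spaces ([11]; see also [1]).

**Theorem 5.19.** *Let $g\in\mathcal P$ with $g(1)=1$. Suppose that $M_A$ is an $R_0$-operator relative to $S(\mathcal W^g)$ whenever $A\in\mathbb C^{6\times6}$ has rank three and $M_A$ is both an $R_\#$-operator and an $R_\dagger$-operator. Then $g(z)=z^\tau$ for some $\tau\in[0,1]$.*

*Proof.* Fix $\xi<0$ and let $\varepsilon>0$ be small. Choose three-dimensional subspaces $\mathcal U,\mathcal V\subseteq\mathbb C^6$ with $c_j^2=e^{\xi+j\varepsilon}$, where $j=-1,0,1$. Put $G=e^{i\varepsilon}C^2$, so that $I\in\mathcal F(G)$. For each $F\in\mathcal F(G)$, the matrix $A=UCFV^*$ has both properties, by (1).

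Take $x\in\mathcal W^g$ with $b(x)=b=(1,1,1)^T$, and put $a=a(x)=g(C^2)b$. By hypothesis, the open convex set $\{a^*Fb:F\in\mathcal F(G)\}\subseteq\mathbb C$ does not contain $0$. So there is a unimodular $\omega$ with $\operatorname{Re}((\omega a)^*Fb)>0$ on $\mathcal F(G)$. Lemma 4.12(b) gives $h\in\mathcal P$, depending on $\varepsilon$, such that
$$\omega\,g(e^{\xi+j\varepsilon})=h(e^{\xi+j\varepsilon+i\varepsilon}),\qquad j=-1,0,1.\tag{6}$$

Put $\varphi(w)=\log g(e^w)$ and $\psi(w)=\log h(e^w)$. These functions are holomorphic on the strip $|\operatorname{Im}w|<\pi$ and real on the real axis, and their imaginary parts are bounded by $\pi$. By the interior estimates for bounded harmonic functions, their first three derivatives are bounded on $|\operatorname{Im}w|\le1$ by an absolute constant. So the error terms below are uniform in $h$.

By (6), the three numbers $\psi(\xi+j\varepsilon+i\varepsilon)-\varphi(\xi+j\varepsilon)$ agree modulo $2\pi i$. They differ by $O(\varepsilon)$, so they are equal when $\varepsilon$ is small. It follows that
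$$\psi(\xi+\varepsilon+i\varepsilon)-\psi(\xi-\varepsilon+i\varepsilon)=2\varepsilon\psi'(\xi)+2i\varepsilon^2\psi''(\xi)+O(\varepsilon^3)$$
is real, whence $\psi''(\xi)=O(\varepsilon)$. Comparing second differences in $j$ gives $\varphi''(\xi)=\psi''(\xi)+O(\varepsilon)$. Letting $\varepsilon\to0$, we obtain $\varphi''(\xi)=0$.

As $\xi<0$ was arbitrary, $\varphi$ is affine. Since $g(1)=1$, we have $g(z)=z^\tau$ for a real $\tau$, and $g\in\mathcal P$ forces $0\le\tau\le1$. □

We conclude by determining what remains of Theorem 3.8 over the complex field.

**Corollary 5.20.** *Let $0<t<1$. The $R_\#$- and $R_\dagger$-properties of $M_A$ imply the $R_0$-property relative to $S(\mathcal W_t)$, for all nonzero complex square matrices $A$, if and only if $t=\frac12$. For every other $t$, there is a counterexample of order six and rank three.*

*Proof.* We have $\mathcal W_t=\mathcal W^{g_t}$ and $g_{1/2}(z)=\sqrt z$. Also, $g_t(z)/\sqrt z\to\cot(t\pi/2)$ as $z\downarrow0$. So $g_t(z)=z^\tau$ forces $\tau=\frac12$ and $\cot(t\pi/2)=1$, that is, $t=\frac12$. Now apply Theorems 5.18 and 5.19. □
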